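# Optimal Memoization for Frequency Estimation of Evolving Data Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The LOLOHA protocol of Arcolezi, Pinzón, Palamidessi and Gambs monitors frequencies under local differential privacy (LDP). It hashes each value into one of $g$ buckets and memoizes an $\epsilon_\infty$-LDP response per bucket, for a longitudinal privacy budget of $g\epsilon_\infty$. We show that this linear cost is avoidable. Our protocol, PErmuted LOcal HAshing (PELOHA), memoizes a single random permutation of the buckets. Each report has exactly the same distribution as in LOLOHA, but the budget drops to an explicit quantity $\Lambda_g(\epsilon_\infty)\le\min\{(g-1)\epsilon_\infty,\ \epsilon_\infty+\ln (g-1)!\}$, which stays bounded as $g\to\infty$. For every $g$ and $\epsilon_\infty$, no stateful replacement of the memoization step does better. We also determine the best accuracy of any non-interactive protocol built on universal hashing with budget $L$. For large domains and long collections, the optimal mean squared error of unbiased estimation from $n$ users is $\frac{1+o(1)}{n}\min_{r\ge2}\frac{1}{r-1}\big(1+\frac{r!}{e^L-1}\big)^2$, and a memoized permutation attains it.

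## 1 Introduction

Telemetry systems collect the same attribute from the same users many times. Under LDP, fresh noise at each collection can be averaged away. Deployed systems therefore use **memoization**: a randomized version of each value is drawn once and then reused [8, 9]. In RAPPOR [9], each new value costs a further $\epsilon_\infty$, so the budget can reach $k\epsilon_\infty$ on a domain of size $k$. The $d$BitFlipPM protocol [8] lowers this cost by coarsening and sampling the domain, at the price of accuracy.

Arcolezi *et al.* [1] proposed LOLOHA, which first hashes the domain into $g$ buckets. It is about as accurate as RAPPOR, and their main theorem [1, Theorem 3.5] bounds its budget by $g\epsilon_\infty$ for any number of collections and data changes. To our knowledge, this bound has not been improved.

The factor $g$ comes from composing $g$ independent responses. Correlated noise is known to beat composition when the inputs range over a product set [7, 16, 19]. Memoization has additional structure, because its $g$ inputs are always *distinct*. The secret is thus a permutation, and this makes an exact solution possible.

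**Main contributions.** Let $X_g$ be the number of fixed points of a uniformly random permutation of $g$ elements, and define

$$
\Lambda_g(\epsilon)=\ln\left(1+\frac{m-1}{\mathbb E(X_g-m)_+}\right),\quad\text{in which } m=\frac{g\,e^{\epsilon}}{e^{\epsilon}+g-1}, \tag{1}
$$

$$
\Psi(L)=\max_{r\in\{2,3,\dots\}}\ (r-1)\left(\frac{e^L-1}{e^L-1+r!}\right)^2. \tag{2}
$$

- We lower the budget from $g\epsilon_\infty$ to $\Lambda_g(\epsilon_\infty)$ without changing the single-report privacy, the communication, the server or the error (Theorems 3.3 and 3.4). The gain is strict for all parameters. For instance, the budget is halved for $g=2$, and it falls from $40$ to $13.52$ for $g=8$ and $\epsilon_\infty=5$.
- We prove that $\Lambda_g(\epsilon_\infty)$ is the exact optimum, even among clients with arbitrary memory (Theorem 4.3).
- We prove that $1/(n\Psi(L))$ is the asymptotically optimal error at budget $L$, including the constant, over all $g$, hash families, report formats and estimators (Corollary 3.7 and Theorem 4.4). The proof rests on a sharp inequality for distributions on permutations.

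**Outline.** Section 2 states the problem and recalls LOLOHA. Section 3 presents and analyzes PELOHA. Section 4 compares it with LOLOHA and with all other protocols, and Section 5 gives numerical values and limitations. Section 6 reviews related work and Section 7 concludes.

## 2 Preliminaries

**Notation.** We write $[g]=\{1,\dots,g\}$ and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. $S_g$ is the set of permutations of $[g]$, and $\mathrm{fix}(\pi)$ is the number of fixed points of $\pi$. With $d_j=\sum_{i=0}^j(-1)^i/i!$, we use the classical identities

$$
\Pr[X_g=j]=\frac{d_{g-j}}{j!},\qquad \mathbb E\binom{X_g}{j}=\frac1{j!}\qquad(0\le j\le g).
$$

Here $d_0=1$, $d_1=0$, $d_2=\frac12$, and $\frac13\le d_j\le\frac38$ for $j\ge3$.

### 2.1 Problem Statement

Each of $n$ users holds a sequence $\mathbf v=(v_1,\dots,v_\tau)$ over a domain $V$ of size $k$. Let $f_t(v)$ be the fraction of users holding $v$ at time $t$. The error of an estimator $\hat f_t$ is

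$$
\mathrm{MSE}_t=\frac1k\sum_{v\in V}\mathbb E\big(\hat f_t(v)-f_t(v)\big)^2 .
$$

The estimator is *unbiased* if $\mathbb E\hat f_t=f_t$ for all inputs.

A *client* first draws and sends a hash function $H:V\to[g]$, with $g\ge2$. The hash family is *universal*, meaning that $\Pr[H(v)=H(v')]\le1/g$ for $v\ne v'$. The client then sends one report from a finite alphabet at each time. Reports may depend on $H$, on the raw values and on any internal state. All users run the same client independently, without feedback from the server. Protocols without hashing correspond to $g=k$ and $H$ the identity.

### 2.2 Local Differential Privacy

A mechanism $\mathcal M$ is $\epsilon$-LDP if $\Pr[\mathcal M(x)=y]\le e^\epsilon\Pr[\mathcal M(x')=y]$ for all $x,x',y$. Post-processing preserves this property. Generalized randomized response $\mathrm{GRR}(x;\epsilon)$ on $[g]$ returns $x$ with probability $p=e^\epsilon/(e^\epsilon+g-1)$ and each other symbol with probability $q=pe^{-\epsilon}$. Equivalently, it keeps $x$ with probability $p-q$ and otherwise returns a uniform symbol.

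### 2.3 The LOLOHA Protocol

Fix $0<\epsilon_1<\epsilon_\infty$ and let $\epsilon_{\rm IRR}=\ln\frac{e^{\epsilon_\infty+\epsilon_1}-1}{e^{\epsilon_\infty}-e^{\epsilon_1}}$. LOLOHA [1] has two steps.

*Step 1. Permanent randomized response (PRR):* memoize $F(x)=\mathrm{GRR}(x;\epsilon_\infty)$, independently for each $x\in[g]$.

*Step 2. Instantaneous randomized response (IRR):* at time $t$, send $y_t=\mathrm{GRR}(F(H(v_t));\epsilon_{\rm IRR})$ using fresh coins.

We write $(p_1,q_1)$ and $(p_2,q_2)$ for the GRR parameters of the two steps. We also allow $\epsilon_{\rm IRR}=\infty$, which removes the second step.

## 3 PELOHA

Useful reports cannot satisfy plain LDP over an unbounded number of collections [1], so memoization protects values but not the times at which they recur. Ding *et al.* [8] formalized this through *behavior patterns*. We apply their notion to the hashed sequence.

**Definition 3.1 (Longitudinal privacy).** The *$h$-pattern* of $\mathbf v\in V^\tau$ is the partition of $[\tau]$ in which $s$ and $t$ share a block iff $h(v_s)=h(v_t)$. Its *width* is the number of blocks. A client is *$L$-private* if

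$$
\Pr[\mathbf y\mid \mathbf v,H=h]\le e^L\Pr[\mathbf y\mid\mathbf v',H=h]
$$

for every $\tau$, every $h$ in the family, every report sequence $\mathbf y$, and all $\mathbf v,\mathbf v'$ with the same $h$-pattern.

Arcolezi *et al.* state their theorem for "LDP on the users' values" [1, Definition 3.2], which requires LDP when the mechanism is fed a shuffled list of all its inputs. If the shuffle is uniform and secret, this condition holds trivially. What their proof bounds is the joint loss of the $g$ memoized buckets, and Definition 3.1 expresses that guarantee. It implies their condition on the memoized domain $[g]$ for any shuffle, secret or not, because all orderings of $[g]$ have the same pattern. It also assigns to LOLOHA exactly the budget they state.

**Proposition 3.2 (Exact budget of LOLOHA).** *LOLOHA is $g\epsilon_\infty$-private. If some $h$ in the family is onto, its worst-case loss on patterns of width $w$ is exactly $w\epsilon_\infty$, for every $w\le g$.*

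*Proof.* Given the pattern, the reports are a post-processing of $w$ independent $\epsilon_\infty$-LDP responses. This gives the upper bound.

Now take $w$ consecutive blocks of length $M$. Let $\mathbf v$ hash to $b$ on block $b$, and let $\mathbf v'$ hash to $b+1$ modulo $g$. Consider the event that, for every $b$, the most frequent report in block $b$ is $b$. As $M\to\infty$, its probability tends to $p_1^w$ under $\mathbf v$ and to $q_1^w$ under $\mathbf v'$. ∎

A smaller budget therefore requires a different client.

### 3.1 Overview of PELOHA

A single report involves only one entry of the table $F$. We may thus couple the entries freely, as long as each keeps its distribution. PELOHA couples them into a permutation. Let $m=gp_1\in(1,g)$ and $\lambda=e^{\Lambda_g(\epsilon_\infty)}-1$. The table is drawn from

$$
\mu(\pi)\ \propto\ 1+\lambda\,\mathbf 1[\mathrm{fix}(\pi)>m],\qquad \pi\in S_g. \tag{3}
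$$

### 3.2 Client-Side of PELOHA

> **Algorithm 1. Client-side of PELOHA.**
>
> **Input:** values $v_1,v_2,\dots$, a universal hash family, and $0<\epsilon_1<\epsilon_\infty$.
>
> 1. Draw $H$ and send it.
> 2. Draw $j\in\{0,\dots,g\}$ with probability proportional to $(1+\lambda\mathbf 1[j>m])\,d_{g-j}/j!$.
> 3. Draw $\pi$ uniformly among the permutations with $j$ fixed points, and memoize it. (PRR step)
> 4. At each time $t$, send $y_t=\mathrm{GRR}(\pi(H(v_t));\epsilon_{\rm IRR})$. (IRR step)

Lines 2 and 3 sample from (3). Line 3 chooses $j$ points and deranges the others by rejection sampling, which takes $O(g)$ expected operations.

**Privacy analysis.** We first check that individual reports are unchanged.

**Theorem 3.3 (Single reports).** *For every $x\in[g]$, $\pi(x)$ is distributed as $\mathrm{GRR}(x;\epsilon_\infty)$. Hence each pair $(H,y_t)$ has the same distribution as in LOLOHA and is $\epsilon_1$-LDP. For a user whose value never changes, the whole transcript has the same distribution as in LOLOHA.*

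*Proof.* Since $\mathbb EX_g=1$, Eq. (1) gives

$$
\mathbb E\big[(X_g-m)(1+\lambda\mathbf 1[X_g>m])\big]=1-m+\lambda\,\mathbb E(X_g-m)_+=0 .
$$

Thus $\mathrm{fix}(\pi)$ has mean $m$ under $\mu$. As $\mu$ is invariant under conjugation, $\Pr[\pi(x)=x]=m/g=p_1$, and all other images of $x$ are equally likely. The largest likelihood ratio of one report is

$$
\frac{e^{\epsilon_\infty+\epsilon_{\rm IRR}}+1+(g-2)}{e^{\epsilon_\infty}+e^{\epsilon_{\rm IRR}}+(g-2)}\le\frac{e^{\epsilon_\infty+\epsilon_{\rm IRR}}+1}{e^{\epsilon_\infty}+e^{\epsilon_{\rm IRR}}}=e^{\epsilon_1}.
$$

Finally, a constant sequence reads only one entry of the table. ∎

**Theorem 3.4 (Privacy for any number of collections).** *PELOHA is $\Lambda_g(\epsilon_\infty)$-private.*

*Proof.* Let $\mathbf v,\mathbf v'$ have the same $h$-pattern. Then some $\sigma\in S_g$ satisfies $h(v'_t)=\sigma(h(v_t))$ for all $t$. Let $K_\pi(\mathbf y)$ be the probability that the IRR step turns $(\pi(h(v_t)))_t$ into $\mathbf y$. The probabilities of $\mathbf y$ under $\mathbf v$ and $\mathbf v'$ are

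$$
\sum_\pi\mu(\pi)K_\pi(\mathbf y)\quad\text{and}\quad\sum_\pi\mu(\pi\sigma^{-1})K_\pi(\mathbf y).
$$

By (3), corresponding terms differ by a factor of at most $1+\lambda$. ∎

We also use a *simple table*, in which $\pi$ is the identity with probability $p_1-q_1$ and is otherwise uniform on $S_g$. Theorem 3.3 clearly holds for it too. It gives explicit guarantees to users who visit only a few buckets.

**Proposition 3.5 (Simple table).** *With the simple table, the loss on patterns of width $w$ is at most*

$$
\ln\Big(1+(e^{\epsilon_\infty}-1)\frac{(g-1)!}{(g-w)!}\Big).
$$

*If $g\le e^{\epsilon_\infty}+2$, this is at most $w\epsilon_\infty$ for every $w$.*

*Proof.* Let $a=e^{\epsilon_\infty}$. Up to normalization, the identity has weight $1+(a-1)(g-1)!$ and every other permutation has weight $1$. Restrict $\pi$ to $w$ buckets. Each injection then has weight $(g-w)!$, and the inclusion has additional weight $(a-1)(g-1)!$. The reports depend only on this restriction, so the first claim follows as in Theorem 3.4.

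The second claim is an equality for $w=1$. For $w\ge2$, we have $(a-1)(g-1)\cdots(g-w+1)\le(a^2-1)a^{w-2}\le a^w-1$. ∎

### 3.3 Server-Side of PELOHA

The server is that of LOLOHA. Let $\rho=(p_1-q_1)(p_2-q_2)$, and let $C_t(v)$ count the users whose report at time $t$ equals their hash of $v$. The estimator is

$$
\hat f_t(v)=\frac{C_t(v)/n-1/g}{\rho\,(1-1/g)} .
$$

**Proposition 3.6 (Utility).** *For every input and time $t$, the vector $\hat f_t$ has the same distribution as in LOLOHA. If distinct values collide with probability exactly $1/g$, it is unbiased and*

$$
\mathrm{MSE}_t=\frac{1}{n(g-1)\rho^2}\left(1+\frac{(g-2)\rho-(g-1)\rho^2}{k}\right).
$$

*Proof.* The first claim follows from Theorem 3.3 and the independence of users. A report equals $H(v_t)$ with probability $\rho$ and is otherwise uniform. So a user's contribution to $C_t(v)$ is Bernoulli, with mean $\rho+(1-\rho)/g$ if $v=v_t$ and mean $1/g$ otherwise. Summing the variances gives the formula. ∎

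### 3.4 Selecting and Optimizing Parameter $g$

If $\epsilon_1$ and $\epsilon_\infty$ are prescribed, the choice of $g$ in [1] carries over unchanged. If the total budget is prescribed instead, we proceed as follows.

**Corollary 3.7 (Accuracy at budget $L$).** *Let $g$ attain the maximum in (2). There is an $L$-private client, with an unbiased estimator, such that $\mathrm{MSE}_t\le\frac{1+g/k}{n\Psi(L)}$ for all inputs and times.*

*Proof.* Use a pairwise independent uniform hash, no IRR step, and the simple table with $e^{\epsilon_\infty}=1+(e^L-1)/(g-1)!$. Proposition 3.5 gives budget $L$. Now apply Proposition 3.6 with $\rho=(e^L-1)/(e^L-1+g!)$. ∎

## 4 Theoretical Comparison

### 4.1 Comparison with LOLOHA

**Proposition 4.1 (Size of the budget).** *For all $g\ge2$ and $\epsilon>0$:*

*(a) $\Lambda_g(\epsilon)\le(g-1)\epsilon$.*

*(b) $\Lambda_g(\epsilon)\le\ln\big(1+(e^\epsilon-1)(g-1)!\big)\le\epsilon+\ln(g-1)!$. If $e^\epsilon\ge\binom{g-1}2$, the first inequality is an equality and (3) is the simple table.*

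*(c) $\Lambda_g(\epsilon)\le\ln\big(1+3(e^\epsilon-1)(\lceil e^\epsilon\rceil+1)!\big)$, which does not depend on $g$.*

*Proof.* Write $X=X_g$, $a=e^\epsilon$ and $b=a-1$, so that $m=ga/(g+b)$.

(a) Let $E_j=\sum_{i=0}^jb^i/i!$. The binomial moments of $X$ give $\mathbb E[a^X]=E_g$ and $\mathbb E[Xa^X]=aE_{g-1}$. For $\omega=a^{\min(X,g-1)}$,

$$
\begin{aligned}
\mathbb E[(X-m)\omega]&=aE_{g-1}-mE_g-\frac{(g-m)a^{g-1}b}{g!}\\
&=\frac{ab}{g+b}\left(E_{g-2}-\frac{(1+b)^{g-2}}{(g-2)!}\right).
\end{aligned}
$$

The last bracket is a polynomial in $b$ with nonnegative coefficients. Since $1\le\omega\le a^{g-1}$, it follows that $0\le1-m+(a^{g-1}-1)\mathbb E(X-m)_+$, which is (a).

(b) We have $\mathbb E(X-m)_+\ge(g-m)/g!$ and $(m-1)/(g-m)=b/g$, which gives the bound. The condition $a\ge\binom{g-1}2$ is equivalent to $m\ge g-2$. In that case only the identity has more than $m$ fixed points.

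(c) Let $r=\lceil a\rceil$, so that $m\le a\le r$. If $g\le r+2$, use (b). Otherwise $\mathbb E(X-m)_+\ge\Pr[X=r+1]\ge\frac1{3(r+1)!}$. ∎

### 4.2 Comparison with Arbitrary Memoization

For $\mathbf z\in[g]^g$ and $\sigma\in S_g$, let $\mathrm{ag}(\mathbf z,\sigma)=|\{i:z_i=\sigma(i)\}|$. For uniform $\sigma$, this number has mean $1$. The next lemma shows that it is most spread out when $\mathbf z$ is a permutation.

**Lemma 4.2.** *For uniform $\sigma$, every $\mathbf z$ and every convex $\phi$, we have $\mathbb E\,\phi(\mathrm{ag}(\mathbf z,\sigma))\le\mathbb E\,\phi(X_g)$.*

*Proof.* Equality holds if $\mathbf z$ is a permutation. Otherwise, some symbol $a=z_s$ is repeated and some symbol $b$ is missing. Let $\mathbf z'$ be $\mathbf z$ with $z_s$ changed to $b$.

Pair each $\sigma$ with $(a\ b)\circ\sigma$. Let $J=\sigma^{-1}(\{a,b\})$, and let $c$ count the agreements outside $J$. This count is the same for both permutations and both sequences. There are three cases.

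- If $s\notin J$, the two sequences have the same agreement counts.
- If $J=\{s,j\}$ and $z_j\ne a$, the counts over the pair are $c$ and $c+1$ for both sequences.
- If $J=\{s,j\}$ and $z_j=a$, the counts are $c+1,c+1$ for $\mathbf z$ and $c,c+2$ for $\mathbf z'$.

By convexity, replacing $\mathbf z$ with $\mathbf z'$ does not decrease the expectation. Each replacement adds a new symbol, so we eventually reach a permutation. ∎

**Theorem 4.3 (Optimality of the budget).** *Consider a client that computes a symbol $x'_t\in[g]$ in any way from its history and sends $\mathrm{GRR}(x'_t;\epsilon_{\rm IRR})$ with fresh coins, where $0<\epsilon_{\rm IRR}\le\infty$. Suppose that for some onto $h$ in the family,*

$$\Pr[x'_t=h(v_t)\mid H=h]\ge p_1$$

*for all inputs and times. If the client is $L$-private, then $L\ge\Lambda_g(\epsilon_\infty)$.*

*Proof.* Condition on $H=h$. For $\sigma\in S_g$, take an input made of $g$ blocks of length $M$, hashing to $\sigma(b)$ on block $b$. All these inputs have the same pattern.

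We first undo the IRR step. Let $\bar{\mathbf x}_b$ and $\bar{\mathbf y}_b$ be the empirical distributions of the $x'_t$ and of the reports in block $b$, and let $\kappa=p_2-q_2>0$. The vector $\bar{\mathbf y}_b-\kappa\bar{\mathbf x}_b-\frac{1-\kappa}g\mathbf 1$ is an average of $M$ martingale differences, each with second moment at most $1$. Let $\hat{\mathbf x}_b$ be the Euclidean projection of $(\bar{\mathbf y}_b-\frac{1-\kappa}g\mathbf 1)/\kappa$ onto the probability simplex. Then $\mathbb E\|\hat{\mathbf x}_b-\bar{\mathbf x}_b\|\le1/(\kappa\sqrt M)$.

Draw $z_b$ from $\hat{\mathbf x}_b$ for each $b$. The resulting channel $Q(\mathbf z\mid\sigma)$ is $L$-LDP by post-processing. For every $\sigma$, it satisfies

$$\mathbb E\,\mathrm{ag}(\mathbf z,\sigma)\ge m':=m-\frac{g}{\kappa\sqrt M}.$$

Let $c_{\mathbf z}=\min_\sigma Q(\mathbf z\mid\sigma)$, so that $c_{\mathbf z}\le Q(\mathbf z\mid\sigma)\le e^Lc_{\mathbf z}$. Averaging over uniform $\sigma$ and applying Lemma 4.2,

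$$
\begin{aligned}
0&\le\sum_{\mathbf z}\mathbb E_\sigma\big[Q(\mathbf z\mid\sigma)(\mathrm{ag}(\mathbf z,\sigma)-m')\big]\\
&\le\sum_{\mathbf z}c_{\mathbf z}\Big(1-m'+(e^L-1)\,\mathbb E_\sigma(\mathrm{ag}(\mathbf z,\sigma)-m')_+\Big)\\
&\le\Big(\sum_{\mathbf z}c_{\mathbf z}\Big)\Big(1-m'+(e^L-1)\,\mathbb E(X_g-m')_+\Big).
\end{aligned}
$$

The first factor is positive, so the second is nonnegative. Letting $M\to\infty$ gives the claim. ∎

### 4.3 Comparison with Arbitrary Protocols

We now remove all assumptions on the form of the reports. The estimator may use the complete transcripts of all users.

**Theorem 4.4 (Optimality of the accuracy).** *For every $L>0$ and $\eta\in(0,1)$, there is a $K$ with the following property. Let $k,\tau\ge K$, and take any $g$, any universal family and any $L$-private client. Then every unbiased estimator has*

$$
\mathrm{MSE}_t\ge\frac{1-\eta}{n\,\Psi(L)}
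$$

*for some input and some time $t$. If $n\ge Kk^3$, this holds for biased estimators too.*

The proof uses three lemmas. For a distribution $\nu$ on $S_g$, let $P_\nu$ be the doubly stochastic matrix with entries $\Pr_{\sigma\sim\nu}[\sigma(i)=j]$. Write $P_A$ when $\nu$ is uniform on a set $A$. Let $G$ be the piecewise linear function through $(0,0)$ and the points $(\sqrt{r-1},\,r!)$, $r\ge2$.

**Lemma 4.5.** *Let $A\subseteq S_g$ be nonempty, $N=g!/|A|$ and $W=\|P_A\|^2-1$. Then $N\ge G(\sqrt W)$.*

*Proof.* Let $B$ be $P_A$ with $1/g$ subtracted from every entry. Its rows and columns sum to zero, and $\|B\|^2=W$. For uniform $\sigma$, the variable $Z=\sum_iB_{i,\sigma(i)}$ satisfies $\mathbb EZ=0$ and $\mathbb E[Z\mid A]=W$. Expanding the square gives Hoeffding's formula [12],

$$\mathbb EZ^2=\frac Wg+\frac W{g(g-1)}=\frac W{g-1}.$$

Applying Cauchy–Schwarz to $W=\mathbb E[(N\mathbf 1_A-1)Z]$ yields

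$$
N\ge1+(g-1)W. \tag{4}
$$

If $W\le1$, then $N\ge1+W\ge2\sqrt W=G(\sqrt W)$. If $|A|=1$, then $W=g-1$ and equality holds. So assume that $W>1$ and $|A|\ge2$.

The number $W+1$ is the expected agreement of two independent uniform members of $A$. They differ with probability at least $\frac12$, and then in at least two positions. Hence $W+1\le g-1$. Write $W+1=r+\delta$ with $r\ge2$ an integer and $\delta\in(0,1]$. Then $s:=g-r\ge2$, and

$$
G(\sqrt W)=r!\left(1+r\delta\,\frac{\sqrt r+\sqrt{r-1}}{\sqrt W+\sqrt{r-1}}\right).
$$

The fraction is at most $1+\frac1{4(r-1)}\le1+\frac1{2r}$. It therefore suffices to prove

$$N\ge r!\,\phi(r+\delta),\quad\text{in which }\phi(x)=\big(1+(r+\tfrac12)(x-r)\big)_+.$$

If $r=2$, then $g\ge4$, and (4) gives $N\ge4+3\delta\ge2+5\delta$, as required.

Let $r\ge3$. Apply Jensen's inequality to the agreement of two members of $A$, and then let the second member range over all of $S_g$. Since $\phi\ge0$, this gives $\phi(r+\delta)\le N\,\mathbb E\phi(X_g)$. It remains to show that $r!\,\mathbb E\phi(X_g)\le1$.

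The function $\phi$ vanishes on integers below $r$. Hence the formula for $\Pr[X_g=r+j]$ gives

$$
r!\,\mathbb E\phi(X_g)=\mathbb E R(X_s),\qquad R(j)=\frac{1+(r+\frac12)j}{\binom{r+j}{j}} .
$$

We have $R(0)=1$, $R(1)\le\frac98$, $R(2)=\frac4{r+2}\le\frac45$ and $R(3)\le\frac{18}{(r+2)(r+3)}\le\frac35$. For $j\ge1$, we also have $R(j+1)/R(j)\le\frac{(j+1)^2}{j(r+j+1)}\le1$. So only $R(1)$ exceeds $1$, and three cases remain.

- If $s=2$, then $X_s$ never equals $1$.
- If $s=3$, then $\mathbb ER(X_s)\le\frac13+\frac9{16}+\frac1{10}<1$.
- If $s\ge4$, then $\mathbb ER(X_s)-1\le\frac{d_{s-1}}8-\frac{d_{s-2}}{10}-\frac{d_{s-3}}{15}\le\frac3{64}-\frac1{20}<0$. ∎

**Lemma 4.6 (Sharp inequality for permutations).** *If a distribution $\nu$ on $S_g$ satisfies $\max\nu\le e^L\min\nu$, then $\|P_\nu\|^2-1\le\Psi(L)$.*

*Proof.* Let $\theta=e^L-1$. Up to scaling, $\nu$ lies in the cube $[1,1+\theta]^{S_g}$. It is thus a mixture of distributions proportional to $1+\theta\mathbf 1_A$, and by convexity it suffices to treat these. The case $A=\emptyset$ is trivial. Otherwise, with $N$ and $W$ as in Lemma 4.5,

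$$\|P_\nu\|^2-1=\frac{W\theta^2}{(\theta+N)^2}.$$

By (2), the inequality $\theta x\le\sqrt{\Psi(L)}\,(\theta+G(x))$ holds at every breakpoint of $G$, and hence for all $x\ge0$. Take $x=\sqrt W$ and apply Lemma 4.5. ∎

Next, we bound what one transcript reveals about one value. For $T\le\tau$, let $\mathcal D_T$ be the input distribution in which $v_1,\dots,v_T$ are independent and uniform, and $v_s=v_T$ for $s>T$. Under $\mathcal D_T$, define

$$
I_t=\mathbb E\Big[k\sum_{v}\Pr[v_t=v\mid H,\mathbf y]^2\Big]-1 .
$$

**Lemma 4.7.** *For every $L,\gamma>0$ there is a $K$ such that, if $k,\tau\ge K$, every $L$-private client has $I_t\le\Psi(L)+\gamma$ for some $t\le T\le\tau$.*

*Proof.* Let $x_t=H(v_t)$, and let $\Pi$ be the $H$-pattern of $(v_1,\dots,v_T)$. It determines the pattern of the whole input. Put

$$\chi_t=k\sum_v\Pr[v_t=v\mid H,\Pi,\mathbf y]^2-1.$$

By convexity $I_t\le\mathbb E\chi_t$, so it suffices to bound $\frac1T\sum_{t\le T}\mathbb E\chi_t$.

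Let $\beta_i=|H^{-1}(i)|/k$. Universality gives

$$
\mathbb E\sum_i\beta_i^2\le\frac1g+\frac1k,\qquad\text{that is,}\qquad\mathbb E\sum_i\Big(\beta_i-\frac1g\Big)^2\le\frac1k. \tag{5}
$$

Let $\Pr_0$ be the law of the input given $(H,\Pi)$. By privacy, the posterior given also $\mathbf y$ has a density $\ell$ with respect to $\Pr_0$ such that $\max\ell\le e^L\min\ell$. In particular, $\ell\le e^L$ and $\mathbb E_0\ell^2\le e^L$.

It follows that $\chi_t\le e^Lk\max_v\Pr_0[v_t=v]$. By Bayes' rule, every set $\mathcal B$ of patterns satisfies

$$
\begin{aligned}
\mathbb E\big[\chi_t\mathbf 1[\Pi\in\mathcal B]\mid H\big]&\le e^L\sum_{\xi\in\mathcal B}\max_i\Pr[\Pi=\xi\mid H,x_t=i]\\
&\le e^L\min(g,T^T)\max_i\Pr[\Pi\in\mathcal B\mid H,x_t=i].
\end{aligned}\tag{6}
$$

The maxima range over nonempty buckets. The second step uses that there are at most $g$ buckets and at most $T^T$ patterns.

*Case 1: many buckets.* Take $T=\lceil2e^L/\gamma\rceil$, and let $\xi_0$ be the pattern without collisions. Given $H$ and $x_t$, any two times collide with probability at most $\max_i\beta_i$. By (5) and (6), the patterns other than $\xi_0$ contribute at most $e^LT^{T+2}\sqrt{1/g+1/k}$ to $\mathbb E\chi_t$.

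On $\xi_0$, the posterior has a density $\ell'\le e^L/\Pr[\xi_0\mid H]$ with respect to the uniform law on $V^T$. Let $(\psi_j)$ be an orthonormal basis of the mean-zero functions on $V$ under the uniform law. The functions $\psi_j(v_t)$ are orthonormal on $V^T$, and $\chi_t=\sum_j\langle\ell',\psi_j(v_t)\rangle^2$. Bessel's inequality gives $\sum_t\chi_t\le e^L/\Pr[\xi_0\mid H]$. Therefore

$$
\frac1T\sum_t\mathbb E\chi_t\le\frac{e^L}T+e^LT^{T+2}\sqrt{\frac1g+\frac1k}\le\gamma \tag{7}
$$

whenever $g,k\ge g_0$, for a suitable $g_0=g_0(L,\gamma)$.

*Case 2: $g<g_0$.* Fix $g$ and $T$. Below, $o(1)$ refers to $k\to\infty$ and is uniform over hash families and clients.

By (5), outside an event of probability $k^{-1/2}$, every $\beta_i$ is within $k^{-1/4}$ of $1/g$. By (6), that event contributes at most $ge^Lk^{-1/2}$. So we may assume that $\beta_i=1/g+o(1)\ge\frac1{2g}$ for all $i$. By (6) again, patterns of width less than $g$ contribute at most $g^2e^L(1-\frac1{2g})^{T-1}$.

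Now fix a pattern of width $g$. Number its blocks, let $T_b$ be the size of block $b$, and let $b(t)$ be the block containing $t$. The hashed sequence is $x_t=\sigma(b(t))$ for a unique $\sigma\in S_g$, and $\Pr_0[\sigma]\propto\prod_b\beta_{\sigma(b)}^{T_b}$. The posterior $\nu$ of $\sigma$ therefore satisfies $\max\nu\le e^{L+o(1)}\min\nu$.

Let $(\varphi_j)$ be an orthonormal basis, under the uniform law on $V$, of the functions with mean zero on every bucket. Choose each $\varphi_j$ to be supported on one bucket. Parseval's identity gives

$$
\chi_t=\Big(\sum_i\frac{P_\nu(b(t),i)^2}{\beta_i}-1\Big)+\sum_j\big(\mathbb E_0[\ell\,\varphi_j(v_t)]\big)^2. \tag{8}
$$

Under $\Pr_0$ and given $\sigma$, the $v_t$ are independent and uniform in their buckets. So the variables $\varphi_j(v_t)$ are pairwise orthogonal, with second moments at most $\max_i1/\beta_i\le2g$. By Bessel's inequality, the second term of (8) sums over $t$ to at most $2ge^L$.

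The first term equals $g\sum_iP_\nu(b(t),i)^2-1+o(1)$. The numbers $g\sum_iP_\nu(b,i)^2-1$ are nonnegative, and their sum over $b$ is $g(\|P_\nu\|^2-1)$. By Lemma 4.6 and the continuity of $\Psi$, the first term averages over $t$ to at most $g\Psi(L)\max_bT_b/T+o(1)$.

Given $H$, the empirical distribution of $x_1,\dots,x_T$ is at expected distance at most $T^{-1/2}$ from $(\beta_i)_i$. Hence $\mathbb E[\max_bT_b/T\mid H]\le1/g+T^{-1/2}+o(1)$. Altogether,

$$
\frac1T\sum_t\mathbb E\chi_t\le\Big(1+\frac g{\sqrt T}\Big)\Psi(L)+\frac{2ge^L}T+g^2e^L\Big(1-\frac1{2g}\Big)^{T-1}+o(1).
$$

Choose $T$, and then $K$, large enough for all $g<g_0$ and for Case 1. ∎

*Proof of Theorem 4.4.* Take $t$ and $T$ from Lemma 4.7, with $\gamma\in(0,1)$ to be chosen. It suffices to bound the error on average over random inputs.

*Unbiased estimators.* Draw the users' inputs independently from $\mathcal D_T$. Let $\mathbf e_u\in\mathbb R^V$ be the indicator vector of user $u$'s value at time $t$, minus $\mathbf 1/k$. Let $\bar{\mathbf e}_u$ be its conditional expectation given that user's transcript. The $\bar{\mathbf e}_u$ are independent and centered, with $\mathbb E\|\bar{\mathbf e}_u\|^2=I_t/k$.

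The vector $D=\hat f_t-\mathbf 1/k$ is computed from the transcripts, and its mean given the inputs is $\frac1n\sum_u\mathbf e_u$. Hence

$$
\mathbb E\Big\langle D,\sum_u\bar{\mathbf e}_u\Big\rangle=\mathbb E\Big\langle D,\sum_u\mathbf e_u\Big\rangle=1-\frac1k .
$$

Cauchy–Schwarz gives $\mathbb E\|D\|^2\ge k(1-1/k)^2/(nI_t)$. Also, $\mathbb E\|\hat f_t-f_t\|^2=\mathbb E\|D\|^2-(1-1/k)/n$. So the average of $\mathrm{MSE}_t$ is at least

$$
\frac1n\left(\frac{(1-1/k)^2}{\Psi(L)+\gamma}-\frac1k\right).
$$

*Arbitrary estimators.* Change the law of $v_t$ to $p_\theta=\frac1k(1+\sum_{j<k}\theta_j\psi_j)$. Draw the $\theta_j$ independently from the squared-cosine density on $[-c,c]$, with $c=\gamma/k$. This density has Fisher information less than $10/c^2$. The van Trees inequality [11] then states that every estimator satisfies

$$\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac1{\mathbb EJ_j+10/c^2},$$

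in which $J_j$ is the Fisher information of the transcripts about $\theta_j$.

Since $\sum_j\psi_j(v)^2=k-1$, we have $|\sum_j\theta_j\psi_j|\le\gamma$. The likelihood ratio of one transcript with respect to $\theta=0$ is therefore $1+\sum_j\theta_j\mathbb E[\psi_j(v_t)\mid H,\mathbf y]\ge1-\gamma$, with the expectation taken at $\theta=0$. It follows that $\sum_jJ_j\le nI_t/(1-\gamma)$.

Take $\hat\theta_j=\sum_v\hat f_t(v)\psi_j(v)$. By Bessel's inequality and the convexity of $x\mapsto1/x$,

$$
\frac1k\,\mathbb E\|\hat f_t-p_\theta\|^2\ge\frac1{k^2}\sum_j\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac{(1-1/k)^2}{nI_t/(1-\gamma)+10k^3/\gamma^2}.
$$

Finally, $\frac1k\mathbb E\|f_t-p_\theta\|^2\le\frac1{nk}$. So replacing $p_\theta$ with $f_t$ lowers the root mean squared error by at most $(nk)^{-1/2}$.

In both cases, taking $\gamma$ small and then $K$ large proves the theorem. ∎

## 5 Numerical Evaluation

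### 5.1 Results

By Proposition 3.6, PELOHA and LOLOHA have the same expected error on every dataset. We therefore only evaluate the formulas. Table 1 lists the budgets for $g=2$ and for the utility-optimal $g$ of [1, Eq. (6)]. Every row has $e^{\epsilon_\infty}\ge\binom{g-1}2\ge g-2$. By Propositions 3.5 and 4.1(b), the loss is then no larger than LOLOHA's at any width.

| $\epsilon_\infty$ | $\epsilon_1/\epsilon_\infty$ | $g$ | LOLOHA: $g\epsilon_\infty$ | PELOHA: $\Lambda_g(\epsilon_\infty)$ |
|---|---|---|---|---|
| 1 | any | 2 | 2 | 1 |
| 2 | 0.5 | 3 | 6 | 2.62 |
| 3 | 0.5 | 4 | 12 | 4.75 |
| 5 | 0.4 | 8 | 40 | 13.52 |
| 5 | 0.6 | 17 | 85 | 35.67 |

*Table 1: Longitudinal budgets at identical accuracy and single-report privacy.*

Without hashing, LOLOHA reduces to chained GRR (L-GRR [2]). For $k=360$ and $\epsilon_\infty=1$, the budget then falls from $360$ to $3.62$.

One can also fix the budget $L$ and tune both protocols for accuracy, without the IRR step. As $k\to\infty$, LOLOHA's error exceeds the optimum by factors of $2.7$, $3.1$ and $2.9$ at $L=2$, $5$ and $10$. The factor tends to $4$ as $L\to0$.

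### 5.2 Discussion

The budget does not protect the pattern itself, in either protocol. The two protocols do differ here. In LOLOHA, two given buckets share a memoized response with probability $(1-(p_1-q_1)^2)/g$, in which case changes between them stay hidden. A permutation never merges buckets, so in PELOHA only hashing and the IRR step mask changes.

Moreover, the guarantee concerns patterns of hashed values. Suppose that $h(a)=h(b)\ne h(c)$. In both protocols, long collections distinguish a move from $a$ to $c$ from a move from $a$ to $b$, with unbounded likelihood ratio. Some such restriction is necessary. Protecting all sequences with the same pattern of *raw* values is the case $g=k$ with the identity hash. There, Eq. (7) and the proof of Theorem 4.4 show that, at any fixed budget, the worst-case value of $n\cdot\mathrm{MSE}_t$ for unbiased estimators tends to infinity as $k,\tau\to\infty$.

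## 6 Related Work

Memoization and double randomization are due to Erlingsson *et al.* [9], and were optimized by Arcolezi *et al.* [2]. Ding *et al.* [8] introduced behavior patterns and proved a loss linear in the width. Naor and Vexler [15] studied the tracking risk of memoization. The closest work is LOLOHA [1], which combined memoization with local hashing [18]. We keep its hash step, its IRR step and its server.

The idea of correlating randomized responses is not ours. Bun *et al.* [7] used it to improve composition. Ohrimenko *et al.* [16] precompute correlated noise for Boolean streams with few changes. Their protocol, like that of Joseph *et al.* [13], satisfies plain LDP, and its error grows with the number of changes. Yamamoto and Shibuya [19] minimize the joint budget of several attributes with prescribed GRR marginals through a linear program. These works protect inputs that need not be distinct. To our knowledge, the memoized permutation, the optimum (1) and the error constant (2) are new.

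Our tools also have precedents. Two-level distributions such as (3) follow the staircase mechanisms of Kairouz *et al.* [14] and the thresholding used in PrivUnit [3, 5]. The passage from Fisher information to private lower bounds follows Barnes *et al.* [4]. For a single collection, optimal schemes are given in [17, 20]. Lemma 4.5 is a permutation analogue of the minimum average distance problem on the hypercube, where bounds through positive parts are also used [10]. Related entropy inequalities for permutations appear in [6].

## 7 Conclusion and Perspectives

Memoizing one random permutation lowers the budget of longitudinal local hashing from $g\epsilon_\infty$ to the optimal value $\Lambda_g(\epsilon_\infty)$, with no change to the distribution of any report. The same construction attains the asymptotically optimal error $1/(n\Psi(L))$ at budget $L$. We leave three questions open: the optimal error when $\epsilon_1$ is constrained together with $L$, the effect of feedback from the server, and the cost of also protecting part of the pattern.
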